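\documentclass[11pt,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\def\E{\mathop\mathbb{E}\nolimits}
\def\G{\mathop\mathbb{G}\nolimits}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\iwf}{\mathrm{IWF}}
\newcommand{\ic}{\mathbin{\square}}
\newcommand{\Lap}{\mathcal{L}}

\begin{document}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{The Price of Causality in Hard-Deadline Scheduling over I.I.D.\ Fading Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A packet must be sent within $T$ slots whose energy costs are i.i.d.\ random convex functions with finite mean. For a single deadline, the ratio of the optimal causal power to the non-causal (waterfilling) power can be arbitrarily large. We show that the causal power is nevertheless controlled, for every cost distribution, by the non-causal powers for the deadlines $1,\ldots,T$. If the packet size is exponentially distributed with mean proportional to the deadline, the causal power is at most the geometric mean of these $T$ powers. For the Shannon energy function this bound is tight at high SNR and, when the log-gain has a finite second moment, through order $(\ln T)/T$ for long deadlines. With these packet sizes, and after averaging over deadlines with any nonincreasing weights, causality costs at most a factor $e$ (4.34 dB), and $e$ is best possible. For packets of fixed size and the Shannon energy function, we prove that the causal power is at most $C_\gamma\max_{t\le T}(t/T)^\gamma P_t$ for each $\gamma\ge1$, where $P_t$ is the non-causal power at the same rate with deadline $t$. The constant $C_\gamma$ is large, but it does not depend on the fading distribution, the rate or the deadline.
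\end{abstract}

\section{Introduction}

A transmitter with a hard deadline must commit energy to the present slot before it sees the slots that remain. If the future channel states were known, inverse waterfilling (IWF) would give the minimum energy. With causal knowledge the minimum is the value of a dynamic program, and for the Shannon energy function no closed form is known beyond two slots. This paper asks how much the lack of foresight can cost.

Our starting point is a formula of Lee and Jindal \cite{LJ09}. They relax the dynamic program and find that, at a high rate $R$ with i.i.d.\ gains $g$, the energy per slot behaves as
\begin{equation}\label{eq:LJ}
e^R(\nu_1\nu_2\cdots\nu_T)^{1/T},\qquad \nu_t=\left(\E\left[g^{-1/t}\right]\right)^t .
\end{equation}
In \cite{LJ09} the numbers $\nu_t$ are fractional moments produced by the calculation. They also have an operational meaning: $e^R\nu_t$ is the high-SNR energy per slot of the \emph{non-causal} scheduler with deadline $t$. Thus, at high SNR, the causal power in dB is the average of the non-causal powers in dB over all the deadlines that the scheduler passes through.

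Formula \eqref{eq:LJ} shows that comparing the two schedulers at a single deadline cannot give a general bound. For Rayleigh fading truncated below at a threshold that tends to zero, $\nu_1\to\infty$ while $\nu_2,\nu_3,\ldots$ have finite positive limits. The ratio is therefore unbounded for each $T\ge2$. The formula also suggests using the shorter deadlines as part of the benchmark. We show that this benchmark remains valid far from high SNR and, for exponentially distributed packet sizes, for every convex energy function.

\subsection{Prior Work}

Non-causal power control over finitely many fading blocks was solved by Caire, Taricco and Biglieri \cite{CTB99}. Fu, Modiano and Tsitsiklis \cite{FMT06} formulated the causal problem as a dynamic program. Lee and Jindal treated the Shannon energy function in \cite{LJ09} and monomial functions in \cite{LJmono}. In \cite{LJ13} they proved three policies optimal in three separate limits, for a fixed fading distribution. In particular, they justified \eqref{eq:LJ} for compactly supported densities and showed that the causal power tends to the ergodic power as $T\to\infty$.

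In optimal stopping, a bound on the causal cost in terms of the non-causal cost is called a minimization prophet inequality. Even for i.i.d.\ linear costs, no constant works for all distributions \cite{EHLM17,LM24}. The positive results that we know of restrict the distribution or give the causal scheduler extra resources. Livanos and Mehta \cite{LM24,LM25} obtain ratios under hazard-rate or extreme-value conditions. For costs in $[1,h]$, Li and Wu \cite{LW26} prove the ratio $h^{(1-1/T)^T}$, and Yu \cite{Yu26} determines the best ratio up to a universal factor. Azar and Biran \cite{AB26} lengthen the horizon by a factor that depends on the instance. Qin, Vardi and Wierman \cite{QVW24} treat divisible demand with monomial costs, for restricted distributions or with an in-house supply.

Closest in technique are \cite{LW26,Yu26}. For linear costs, applying H\"older's inequality with the exponent $T$ in every slot gives the bound of \cite{LW26}, and \cite{Yu26} uses a telescoping weighted geometric mean of that kind. We let the exponent follow the remaining time. We also take a Laplace transform in the packet size, which makes the argument available for arbitrary convex costs.

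\subsection{Summary of Contribution}

Let $P_T^\opt(R)$ and $P_T^\iwf(R)$ be the minimum expected energy per slot needed to send $TR$ nats in $T$ slots, with causal and non-causal knowledge respectively. A bar denotes the average over an exponentially distributed $R$. Our main result is that, for i.i.d.\ convex costs of any distribution for which the right side is finite,
\begin{equation}\label{eq:main-intro}
\bar P_T^\opt\le\left(\bar P_1^\iwf\,\bar P_2^\iwf\cdots\bar P_T^\iwf\right)^{1/T}.
\end{equation}
Each factor on the right is an explicit integral. For monomial costs, including the classical one-shot problem, the inequality holds at every fixed packet size. We prove three further results.
\begin{itemize}
\item For the Shannon cost, the ratio of the two sides of \eqref{eq:main-intro} tends to one at high SNR. If $\E[(\ln^+g)^2]<\infty$, the two sides also agree through order $(\ln T)/T$ as $T\to\infty$.
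\item With exponential packet sizes and any nonincreasing weights on the deadlines, the average causal power is at most $e$ times the average non-causal power. No smaller constant works, even for the Shannon cost.
\item In the model of \cite{LJ09} itself (fixed packet size, Shannon cost, $\E[1/g]<\infty$), we have $P_T^\opt(R)\le C_\gamma\max_{t\le T}(t/T)^\gamma P_t^\iwf(R)$ for each $\gamma\ge1$, with $C_\gamma$ depending only on $\gamma$. The deadline-averaged ratio is then bounded by a universal constant at every fixed rate.
\end{itemize}

Section II sets up the problem, and Section III proves \eqref{eq:main-intro}. Section IV examines its tightness, and Section V derives the sharp constant. Section VI treats packets of fixed size, and Section VII concludes.

\emph{Notations:} Information is measured in nats. We write $x^+=\max(x,0)$, $\ln^+x=(\ln x)^+$ and $\G(x_1,\ldots,x_T)=(x_1\cdots x_T)^{1/T}$. For a convex function, $f'$ is the right derivative.

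\section{Problem Formulation}

Let $\mathcal C$ be the set of convex functions $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$. As in \cite{LJ09}, slots are numbered $T,T-1,\ldots,1$. Sending $b$ nats in slot $t$ takes energy $c_t(b)$. The functions $c_t$ are i.i.d.\ copies of a random element $c$ of $\mathcal C$, with $\E[c(b)]<\infty$ for every $b$. Their distribution is known to the scheduler.

The main example is the \emph{Shannon cost}
\begin{equation}
c(b)=\frac{e^b-1}{g},\qquad g>0,\qquad \nu_1=\E[1/g]<\infty .
\end{equation}
No density or other regularity is assumed for $g$. If $\nu_1$ were infinite, as it is for untruncated Rayleigh fading, the causal energy would be infinite. The general model also covers multi-antenna and multi-carrier slots. It covers peak power limits and time-sharing among finitely many code rates when data may be dropped at a finite price per nat.

For $f,h\in\mathcal C$, the infimal convolution $(f\ic h)(\beta)=\min_{0\le b\le\beta}\{f(b)+h(\beta-b)\}$ belongs to $\mathcal C$. A causal scheduler chooses its allocation in slot $t$ after seeing $c_T,\ldots,c_t$, and it must finish by slot $1$. Its minimum expected energy obeys
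\begin{equation}\label{eq:dp}
J_1^\opt(\beta)=\E[c(\beta)],\qquad J_t^\opt(\beta)=\E\left[(c\ic J_{t-1}^\opt)(\beta)\right].
\end{equation}
The non-causal minimum is $J_t^\iwf(\beta)=\E[(c_1\ic\cdots\ic c_t)(\beta)]$. All these functions lie in $\mathcal C$. For either scheduler, the \emph{power} at rate $R$ and its average over an exponential rate of mean $\rho$ are
\begin{equation}
P_t(R)=\frac{J_t(tR)}{t},\qquad \bar P_t(\rho)=\int_0^\infty P_t(R)\,\frac{e^{-R/\rho}}{\rho}\,dR .
\end{equation}
Thus $\bar P_t(\rho)$ refers to a packet whose size is exponential with mean $t\rho$ and is known on arrival. Whenever these averages appear, we assume that $\bar P_1(\rho)<\infty$. For the Shannon cost this means $\rho<1$. When $\rho\ge1$, both schedulers have infinite average power for every deadline, by Proposition \ref{prop:high} below.

The power $P_t^\iwf(R)$ is nonincreasing in $t$. To see this, solve the $t$ problems obtained by leaving out one slot, each with $(t-1)R$ nats. Give each slot the mean of its $t-1$ allocations. This serves $tR$ nats, and by convexity its expected energy is at most $tP_{t-1}^\iwf(R)$.

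\section{The Geometric-Mean Bound}

\subsection{Supply Functions}

For $f\in\mathcal C$ and $\mu\ge0$, let $S_f(\mu)\in[0,\infty]$ be the length of the interval $\{b\ge0:f'(b)\le\mu\}$. This is the amount of data served at water level $\mu$. For the Shannon cost, $S_c(\mu)=\ln^+(\mu g)$.

The convex conjugate of $f$ is
\[
f^*(\mu)=\sup_{b\ge0}\{\mu b-f(b)\}=\int_0^\infty(\mu-f'(b))^+db=\int_0^\mu S_f(x)\,dx .
\]
Since $(f\ic h)^*=f^*+h^*$ and supply functions are nondecreasing, we obtain the usual waterfilling rule
\begin{equation}\label{eq:add}
S_{f\ic h}(\mu)=S_f(\mu)+S_h(\mu)\quad\text{for almost every }\mu .
\end{equation}

Let $\xi$ be exponential with mean $1/\theta$, so that $\Pr\{f'(\xi)>\mu\}=e^{-\theta S_f(\mu)}$. For $a\ge0$ define
\begin{equation}\label{eq:L}
\Lap_a(f,\theta)=\E\left[(f'(\xi)-a)^+\right]=\int_a^\infty e^{-\theta S_f(\mu)}d\mu ,
\qquad
\phi_\theta(\mu)=\E\left[e^{-\theta S_c(\mu)}\right].
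\end{equation}
Fubini's theorem gives $\E[f(\xi)]=\Lap_0(f,\theta)/\theta$. Take $\theta=1/(t\rho)$. Using \eqref{eq:add} and the independence of the slots for the second identity, we find
\begin{equation}\label{eq:rep}
\bar P_t^\opt(\rho)=\rho\,\Lap_0\!\left(J_t^\opt,\frac1{t\rho}\right),\qquad
\bar P_t^\iwf(\rho)=\rho\int_0^\infty\phi_{1/(t\rho)}(\mu)^t\,d\mu .
\end{equation}

\subsection{One Step of the Dynamic Program}

The transform $\Lap_a$ separates the current slot from the future.

\begin{lemma}\label{lem:step}
Let $t\ge2$, $a\ge0$, $\theta>0$, $p>1$ and $\theta'=\theta p/(p-1)$. Then
\begin{equation}\label{eq:step}
\Lap_a(J_t^\opt,\theta)
\le\int_a^\infty\phi_\theta(\mu)\,e^{-\theta S_{J_{t-1}^\opt}(\mu)}d\mu
\le\left(\int_a^\infty\phi_\theta(\mu)^p\,d\mu\right)^{\frac1p}\Lap_a(J_{t-1}^\opt,\theta')^{1-\frac1p}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The difference quotients of $c\ic J_{t-1}^\opt$ are monotone and integrable, so \eqref{eq:dp} gives $(J_t^\opt)'=\E[(c\ic J_{t-1}^\opt)']$. By Jensen's inequality,
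\[
\Lap_a(J_t^\opt,\theta)\le\E\left[\Lap_a(c\ic J_{t-1}^\opt,\theta)\right].
\]
The function $J_{t-1}^\opt$ is deterministic. By \eqref{eq:add} and \eqref{eq:L}, the right side therefore equals the middle term of \eqref{eq:step}. The second inequality in \eqref{eq:step} is H\"older's.
\end{IEEEproof}

The choice $p=t$ does two things at once. It turns the first factor into the non-causal power for $t$ slots. It also reduces the mean packet size in the second factor from $t\rho$ to $(t-1)\rho$.

\begin{theorem}\label{thm:gm}
For i.i.d.\ convex costs, every $T\ge1$ and every $\rho>0$ with $\bar P_1(\rho)<\infty$,
\begin{equation}\label{eq:gm}
\bar P_T^\opt(\rho)\le\G\left(\bar P_1^\iwf(\rho),\ldots,\bar P_T^\iwf(\rho)\right).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Apply Lemma \ref{lem:step} with $a=0$, $p=t$ and $\theta=1/(t\rho)$, so that $\theta'=1/((t-1)\rho)$. By \eqref{eq:rep},
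\[
\left(\bar P_t^\opt\right)^t\le\bar P_t^\iwf\left(\bar P_{t-1}^\opt\right)^{t-1}.
\]
Since $\bar P_1^\opt=\bar P_1^\iwf$, the result follows by induction.
\end{IEEEproof}

\subsection{Monomial Costs and One-shot Allocation}

If $c(b)=b^k/g$, both powers are homogeneous of degree $k$ in $R$. Hence $\bar P_t(\rho)=\Gamma(k+1)P_t(\rho)$, and the averaging cancels from \eqref{eq:gm}. For $k=1$, the recursion \eqref{eq:dp} is the optimal stopping problem of \cite[Sec.~VI]{LJ09}.

\begin{corollary}
If $c(b)=b^k/g$ with $k\ge1$ and $\E[1/g]<\infty$, then $P_T^\opt(R)\le\G(P_1^\iwf(R),\ldots,P_T^\iwf(R))$ for all $R$ and $T$. In particular, for i.i.d.\ positive integrable costs $X_1,\ldots,X_T$ observed in this order,
\begin{equation}
\min_\tau\E[X_\tau]\le\prod_{t=1}^T\left(\E\left[\min(X_1,\ldots,X_t)\right]\right)^{1/T},
\end{equation}
where $\tau$ ranges over stopping times with values in $\{1,\ldots,T\}$.
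\end{corollary}

\section{Asymptotic Analysis}

This section concerns the Shannon cost. We first state \eqref{eq:LJ} in a form that holds for every distribution. The lower bound on $P_T^\opt$ comes from \cite{LJ09}.

\begin{proposition}\label{prop:high}
Let $G_T=\G(\nu_1,\ldots,\nu_T)$. For the Shannon cost and all $R$ and $T$,
\begin{equation}\label{eq:high}
e^RG_T-\nu_1\le P_T^\opt(R)\le e^RG_T,\qquad
e^R\nu_T-\nu_1\le P_T^\iwf(R)\le e^R\nu_T .
\end{equation}
\end{proposition}
\begin{IEEEproof}
See Appendix \ref{app:high}.
\end{IEEEproof}

Averaging over $R$ replaces $e^R$ by $1/(1-\rho)$, so the high-SNR limit for exponential packets is $\rho\uparrow1$. For long deadlines, let $m(\mu)$ and $\sigma^2(\mu)$ be the mean and variance of $\ln^+(\mu g)$, and put
\begin{equation}
\bar P_\infty(\rho)=\rho\int_0^\infty e^{-m(\mu)/\rho}d\mu,\qquad
V(\rho)=\frac1{2\rho}\int_0^\infty\sigma^2(\mu)\,e^{-m(\mu)/\rho}d\mu .
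\end{equation}
The first quantity is the ergodic waterfilling power, averaged over the rate.

\begin{theorem}\label{thm:tight}
Consider the Shannon cost with $0<\rho<1$.
\begin{enumerate}
\item[(a)] The two sides of \eqref{eq:gm} differ by at most $\nu_1$. For each $T$, their ratio tends to $1$ as $\rho\uparrow1$.
\item[(b)] If $\E[(\ln^+g)^2]<\infty$, then $V(\rho)<\infty$. As $T\to\infty$, we have $\bar P_T^\iwf(\rho)=\bar P_\infty(\rho)+(V(\rho)+o(1))/T$, and each side of \eqref{eq:gm} equals
\begin{equation}\label{eq:second}
\bar P_\infty(\rho)+\left(V(\rho)+o(1)\right)\frac{\ln T}{T}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:gm} and \eqref{eq:high}, both sides lie between $G_T/(1-\rho)-\nu_1$ and $G_T/(1-\rho)$. This proves (a). For (b), see Appendix \ref{app:second}.
\end{IEEEproof}

Logarithmic losses are familiar from other online allocation problems \cite{Lueker98,WW20}. Part (b) shows that the geometric mean captures this loss with its exact coefficient.

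\section{A Sharp Bound on the Price of Causality}

By \eqref{eq:gm}, causality can be expensive at deadline $T$ only if the non-causal power has dropped steeply before $T$. Such drops cannot dominate an average over deadlines. For $\gamma\ge1$, call a nonnegative sequence $\{\pi_T\}_{T\ge1}$ \emph{$\gamma$-admissible} if $\pi_T/T^{\gamma-1}$ is nonincreasing.

\begin{theorem}\label{thm:e}
Let $\gamma\ge1$. For i.i.d.\ convex costs with $\bar P_1(\rho)<\infty$ and every $\gamma$-admissible sequence,
\begin{equation}\label{eq:e}
\sum_T\pi_T\bar P_T^\opt(\rho)\le e^\gamma\sum_T\pi_T\bar P_T^\iwf(\rho).
\end{equation}
The constant $e^\gamma$ cannot be reduced, even for the Shannon cost.
\end{theorem}
\begin{IEEEproof}
Admissibility gives $\pi_T\le(T/t)^{\gamma-1}\pi_t$ for $t\le T$. Since $(T!)^{1/T}\ge T/e$, it follows that $\pi_T\le e^{\gamma-1}\G(\pi_1,\ldots,\pi_T)$. By Theorem \ref{thm:gm},
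\[
\pi_T\bar P_T^\opt\le e^{\gamma-1}\G\left(\pi_1\bar P_1^\iwf,\ldots,\pi_T\bar P_T^\iwf\right).
\]
Carleman's inequality \cite[Thm.~334]{HLP} states that $\sum_T\G(x_1,\ldots,x_T)\le e\sum_Tx_T$ for nonnegative $x_T$. This proves \eqref{eq:e}.

For sharpness, let $\ln g$ have the totally right-skewed stable law of index one, scaled so that $\E[e^{-\theta\ln g}]=e^{\gamma\theta\ln\theta}$ for $\theta>0$ \cite[Prop.~1.2.12]{ST94}. Then
\begin{equation}\label{eq:landau}
\nu_t=t^{-\gamma},\qquad G_T=(T!)^{-\gamma/T}\sim(e/T)^\gamma .
\end{equation}
Take $\pi_T=T^{\gamma-1}$ for $T\le N$ and $\pi_T=0$ otherwise. By \eqref{eq:high}, as $\rho\uparrow1$ the ratio of the two sums in \eqref{eq:e} tends to $\sum_{T\le N}T^{\gamma-1}G_T\big/\sum_{T\le N}T^{-1}$. This tends to $e^\gamma$ as $N\to\infty$.
\end{IEEEproof}

Suppose that a link serves packets one after another, and that each packet announces its size and deadline on arrival. Let $\pi_T$ be the fraction of slots that belong to packets with deadline $T$. The sums in \eqref{eq:e} are then the long-run average powers. If $\pi_T$ is nonincreasing, perfect channel prediction saves at most $10\log_{10}e\approx4.34$ dB, whatever the distribution of the costs. If instead the fraction of \emph{packets} with deadline $T$ is nonincreasing, then $\gamma=2$ applies and the sharp factor is $e^2$.

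\section{Packets of Fixed Size}

For the Shannon cost, the bars in \eqref{eq:gm} cannot simply be removed. Let $g$ be non-degenerate and bounded away from $0$ and $\infty$, and let $R$ be large. For $T=2$ both schedulers then always use both slots, so the lower bounds in \eqref{eq:high} are equalities. Hence
\[
P_2^\opt(R)^2-P_1^\iwf(R)P_2^\iwf(R)=e^R\nu_1\left(\sqrt{\nu_1}-\sqrt{\nu_2}\right)^2>0 .
\]
A distribution-free comparison still holds if the shorter deadlines are discounted by an arbitrary power.

\begin{theorem}\label{thm:fixed}
For each $\gamma\ge1$ there are finite constants $C_\gamma$ and $C'_\gamma$, depending only on $\gamma$, with the following property. For the Shannon cost with any fading distribution satisfying $\E[1/g]<\infty$, every $R>0$ and every $T\ge1$,
\begin{equation}\label{eq:fixed}
P_T^\opt(R)\le C_\gamma\max_{1\le t\le T}\left(\frac tT\right)^\gamma P_t^\iwf(R).
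\end{equation}
Moreover, for every $\gamma$-admissible sequence,
\begin{equation}\label{eq:fixed-avg}
\sum_T\pi_TP_T^\opt(R)\le C'_\gamma\sum_T\pi_TP_T^\iwf(R).
\end{equation}
\end{theorem}

In particular, suppose that the non-causal power has decayed at most polynomially, in the sense that $P_t^\iwf(R)\le(T/t)^\gamma P_T^\iwf(R)$ for $t\le T$. Then the causal power is within a factor $C_\gamma$ of it at that same deadline and packet size.

We deduce the theorem from a statement about water levels. Let $W_n(R)$ be the non-causal water level for $n$ slots, defined by $\sum_{i=1}^n\ln^+(W_ng_i)=nR$. Let $\mathcal D_T=\{1,2,4,\ldots\}\cap[1,T]$.

\begin{proposition}\label{prop:level}
For each $\alpha\ge1$ there is a finite $\kappa_\alpha$, depending only on $\alpha$, such that for the Shannon cost and all $R>0$ and $T\ge1$,
\begin{equation}\label{eq:level}
(J_T^\opt)'(TR)\le\kappa_\alpha\max_{n\in\mathcal D_T}\left(\frac nT\right)^\alpha\E[W_n(R)] .
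\end{equation}
\end{proposition}
\begin{IEEEproof}
See Appendix \ref{app:level}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:fixed}]
The water level is the marginal energy, so $P_n^\iwf(R)=\int_0^R\E[W_n(r)]\,dr$. Likewise, $P_T^\opt(R)=\int_0^R(J_T^\opt)'(Tr)\,dr$. Take $\alpha=\gamma+1$ in \eqref{eq:level}, bound the maximum by the sum, and integrate over the rate. Since $\sum_{n\in\mathcal D_T}n/T\le2$, we obtain \eqref{eq:fixed} with $C_\gamma=2\kappa_{\gamma+1}$.

As $P_t^\iwf$ is nonincreasing, $t^{\gamma+1}P_t^\iwf\le(\gamma+1)\sum_{s\le t}s^\gamma P_s^\iwf$. Thus \eqref{eq:fixed}, with $\gamma+1$ in place of $\gamma$, gives
\[
P_T^\opt\le(\gamma+1)\,C_{\gamma+1}\,T^{-\gamma-1}\sum_{s\le T}s^\gamma P_s^\iwf .
\]
Admissibility gives $\sum_{T\ge s}\pi_TT^{-\gamma-1}\le\pi_ss^{1-\gamma}\sum_{T\ge s}T^{-2}\le2\pi_ss^{-\gamma}$. Hence \eqref{eq:fixed-avg} holds with $C'_\gamma=2(\gamma+1)C_{\gamma+1}$.
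\end{IEEEproof}

The constants produced by Appendix \ref{app:level} are very large, and they are not intended for numerical use. Letting $R\to\infty$ in the example \eqref{eq:landau} shows that both must be at least $e^\gamma$.

\section{Conclusion}

The geometric mean in the high-SNR formula of \cite{LJ09} is the equality case of a general inequality between causal and non-causal scheduling. For i.i.d.\ convex costs and exponential packet sizes, the causal power in dB is at most the running average of the non-causal powers in dB. This yields the sharp factor $e$ when deadlines are averaged with nonincreasing weights. For the Shannon cost, a comparison with universal constants also holds at every fixed packet size.

We do not know whether \eqref{eq:fixed-avg} holds with $C'_\gamma=e^\gamma$. Our bounds concern the optimal scheduler, and it would be useful to find a closed-form policy that meets them. Correlated fading is also open, since Lemma \ref{lem:step} needs the cost-to-go to be independent of the current slot.

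\appendices

\section{Proof of Proposition \ref{prop:high}}\label{app:high}

Following \cite{LJ09}, consider a relaxed problem in which the allocations are arbitrary real numbers that sum to $TR$. Let slot $t$ cost $e^{b_t}/g_t$. By the arithmetic-geometric mean inequality, for $t\ge2$,
\[
\min_{b\in\mathbb R}\left\{\frac{e^b}{g}+(t-1)G_{t-1}e^{\frac{\beta-b}{t-1}}\right\}
=t\left(\frac{G_{t-1}^{t-1}e^\beta}{g}\right)^{1/t}.
\]
The expectation of the right side is $tG_te^{\beta/t}$. By induction, the relaxed causal value is $Te^RG_T$. The relaxed non-causal value is $Te^R\E[\prod_tg_t^{-1/T}]=Te^R\nu_T$.

Every true schedule is feasible for the relaxed problem, where its expected cost is larger by exactly $T\nu_1$. This gives the lower bounds. Conversely, given a relaxed schedule, serve in slot $t$ the smaller of $b_t^+$ and the remaining data. This completes the packet, preserves causality, and costs at most $e^{b_t}/g_t$ in slot $t$. This gives the upper bounds.

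\section{Proof of Theorem \ref{thm:tight}(b)}\label{app:second}

Write $d(\mu)=\ln^+(\mu g)$.

\subsection{Upper Bound}

Fix $\mu$. Put $u_t=\phi_{1/(t\rho)}(\mu)^t$ and $x_t=\ln u_t+m/\rho$. Jensen's inequality and $e^{-x}\le1-x+x^2/2$ for $x\ge0$ give $0\le x_t\le\E[d^2]/(2t\rho^2)$. A second-order expansion gives $tx_t\to\sigma^2/(2\rho^2)$. Hence
\[
t\left(u_t-e^{-m/\rho}\right)=t\,u_t\left(1-e^{-x_t}\right)\longrightarrow\frac{\sigma^2e^{-m/\rho}}{2\rho^2}.
\]
By the power-mean inequality $u_t$ is nonincreasing, so for $t\ge2$ the left side is at most $u_2\E[d^2]/(2\rho^2)$. Let $s=\min\{1,1/(2\rho)\}>1/2$. Then
\[
u_2\le\min\{1,(\nu_1/\mu)^{2s}\},\qquad \E[d^2]\le2(\ln^+\mu)^2+2\E[(\ln^+g)^2],
\]
and the product of these bounds is integrable in $\mu$. By \eqref{eq:rep} and dominated convergence, $V<\infty$ and $\bar P_t^\iwf=\bar P_\infty+(V+o(1))/t$. Since $\bar P_\infty>0$, taking logarithms and averaging shows that the right side of \eqref{eq:gm} has the form \eqref{eq:second}.

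\subsection{Lower Bound}

We use duality with a martingale price, a standard method (see, e.g., \cite{BSS10}). Fix $R>0$ and choose $\lambda$ with $m(\lambda)=R$. The ergodic power is
\[
P_\infty(R)=\lambda R-\E[c^*(\lambda)]=\int_0^\infty(R-m(\mu))^+d\mu ,
\]
and its exponential average is $\bar P_\infty(\rho)$.

Let $M_T,\ldots,M_1$ be a positive martingale with mean $\lambda$, adapted to the channel states in their order of arrival. Any causal schedule satisfies $\E[\sum_tM_tb_t]=\E[M_1\sum_tb_t]=\lambda TR$. Since $c_t(b_t)\ge M_tb_t-c_t^*(M_t)$,
\begin{equation}\label{eq:dual}
J_T^\opt(TR)-TP_\infty(R)\ge\sum_{t=1}^T\E\left[c_t^*(\lambda)-c_t^*(M_t)\right].
\end{equation}
The choice $M_t=\lambda$ shows that the left side is nonnegative.

Let $Y=Y(g)$ be bounded with mean zero, let $t_0>\sup|Y|$ be an integer, and take
\[
M_t=\lambda(1+\Delta_t)=\lambda\prod_{s=\max(t,t_0)}^T\left(1-\frac{Y(g_s)}{s}\right).
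\]
The following estimates are uniform in $T$. By independence, the fourth moments of $1+\Delta_t$ are bounded, and $\E[\Delta_t^2]\le\E[Y^2]/t+O(t^{-2})$. Therefore $\|\Delta_t-\Delta_{t+1}\|_4=O(1/t)$, and Burkholder's inequality gives $\|\Delta_t\|_4=O(t^{-1/2})$.

For $\Delta>-1$,
\[
\frac{c^*(\lambda(1+\Delta))-c^*(\lambda)}{\lambda}-\Delta\,d(\lambda)\le\int_0^\Delta\ln(1+x)\,dx\le\frac{\Delta^2}2+|\Delta|^3 .
\]
Fix $\epsilon>0$. The left side vanishes if $|\Delta|\le\epsilon$ and $\lambda g(1+\epsilon)\le1$. It is therefore at most
\[
\tfrac12\Delta^21_{\{\lambda g(1+\epsilon)>1\}}+(1+1/\epsilon)|\Delta|^3 .
\]
For $t\ge t_0$ we have $\E[\Delta_t\ln^+(\lambda g_t)]=-\E[Yd(\lambda)]/t$. In the quadratic term we may replace $\Delta_t$ by $\Delta_{t+1}$, which is independent of $g_t$, with error $O(t^{-3/2})$. The cubic term is also $O(t^{-3/2})$, and the terms with $t<t_0$ contribute $O(1)$. Summing in \eqref{eq:dual} gives
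\[
\liminf_{T\to\infty}\frac{J_T^\opt(TR)-TP_\infty(R)}{\ln T}
\ge\lambda\left(\E[Yd(\lambda)]-\tfrac12\E[Y^2]\Pr\{\lambda g(1+\epsilon)>1\}\right).
\]
Put $q=\Pr\{\lambda g\ge1\}>0$. Let $\epsilon\downarrow0$, and then let $Y\to(d(\lambda)-R)/q$ in $L^2$. The right side tends to $\lambda\sigma^2(\lambda)/(2q)$.

Now average over $R$ using Fatou's lemma, and substitute $R=m(\lambda)$, $dR=(q/\lambda)\,d\lambda$. The result is $\liminf_T(T/\ln T)(\bar P_T^\opt-\bar P_\infty)\ge V$. Together with Theorem \ref{thm:gm} and the upper bound, this proves (b).

\section{Proof of Proposition \ref{prop:level}}\label{app:level}

We apply Lemma \ref{lem:step} with a positive floor $a$ and with exponents adapted to the fading distribution. Throughout, $C$ denotes a finite constant that depends only on $\alpha$ and may change from line to line.

\subsection{Preliminaries}

Multiplying $g$ by a constant divides both sides of \eqref{eq:level} by that constant. We may therefore assume that the maximum in \eqref{eq:level} equals one, so that
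\begin{equation}\label{eq:H}
\E[W_n]\le(T/n)^\alpha\quad\text{for all }n\in\mathcal D_T .
\end{equation}
We must show that $(J_T^\opt)'(TR)\le C$. The case $n=1$ of \eqref{eq:H} reads $e^R\nu_1\le T^\alpha$. Define
\begin{gather*}
D(\ell)=(\ell+\ln g)^+,\qquad q(\ell)=\Pr\{D(\ell)>0\},\qquad
\Lambda(\theta)=\ln\E\left[e^{\theta(R-D(0))}\right],\\
A_t(\theta)=e^{\theta tR}\Lap_1(J_t^\opt,\theta),\qquad
H(\theta,p)=\int_0^\infty e^\ell\left(\E\left[e^{\theta(R-D(\ell))}\right]\right)^pd\ell .
\end{gather*}
We write $D_i$ for the copy of $D$ in slot $i$. The function $\Lambda$ is continuous and convex on $[0,\infty)$ with $\Lambda(0)=0$, so $\Lambda(\theta)/\theta$ is nondecreasing.

Restricting the expectation in \eqref{eq:L} to $\xi\ge TR$ shows that, for every $\theta>0$,
\begin{equation}\label{eq:readout}
(J_T^\opt)'(TR)\le1+A_T(\theta).
\end{equation}
Lemma \ref{lem:step} with $a=1$ gives two recursions. For the first we use $\phi_\theta(\mu)\le\phi_\theta(1)$ for $\mu\ge1$. For the second we put $\theta'=\theta p/(p-1)$.
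\begin{align}
\ln A_t(\theta)&\le\Lambda(\theta)+\ln A_{t-1}(\theta),\label{eq:rec1}\\
\frac{\ln A_t(\theta)}{\theta}&\le\left(\frac1\theta-\frac1{\theta'}\right)\ln H(\theta,p)+\frac{\ln A_{t-1}(\theta')}{\theta'}.\label{eq:rec2}
\end{align}

The equal-bit scheduler gives $J_n^\opt(\beta)\le n\nu_1e^{\beta/n}$. By convexity,
\begin{equation}\label{eq:equal}
(J_n^\opt)'(\beta)\le J_n^\opt(\beta+n)/n\le e\,\nu_1e^{\beta/n}.
\end{equation}
In particular $(J_T^\opt)'(TR)\le eT^\alpha$. We may thus assume that $T$ exceeds any given constant that depends only on $\alpha$.

Inequality \eqref{eq:equal} also gives starting values for the recursions. If $\theta n\ge2$, then
\begin{equation}\label{eq:base}
A_n(\theta)\le(eT^\alpha)^{\theta n}\qquad\text{and}\qquad A_n(\theta)\le2e\,T^\alpha e^{\theta nR}.
\end{equation}
The first bound follows from $S_{J_n^\opt}(\mu)\ge nR+n\ln(\mu/(eT^\alpha))$. The second follows from $\E[e^{\xi/n}]\le2$.

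\subsection{A Bound on the H\"older Factor}

\begin{lemma}\label{lem:H}
Assume \eqref{eq:H}. Let $n\in\mathcal D_T$, $p\ge48n$ and $\ell_*\ge0$, and suppose that $p\,\theta\,q(\ell_*)\ge16$. Then
\[
H(\theta,p)\le e^{p\Lambda(2\theta)/2}\left(e^{2\ell_*}+(T/n)^{6\alpha}\right).
\]
\end{lemma}
\begin{IEEEproof}
Fix $\ell\ge0$, and write $q=q(\ell/2)$, $y=\theta\ell$ and $\chi=1-q+qe^{-y}$. We have $D(\ell)\ge D(0)+\frac\ell21_{\{D(\ell/2)>0\}}$. By the Cauchy--Schwarz inequality,
\[
\E\left[e^{\theta(R-D(\ell))}\right]\le e^{\Lambda(2\theta)/2}\chi^{1/2}.
\]

We claim that $\chi^4\le\max\{1-q,e^{-qy}\}$. Note that $\chi\le\exp(-q\min\{y,1\}/2)$, which proves the claim for $y\le1$. If $y>1$ and $q\le1/2$, then $\chi^4\le e^{-2q}\le1-q$. If $y>1$ and $q>1/2$, then $\chi^3\le e^{-3/4}<1/2$ and $\chi\le2\max\{1-q,e^{-y}\}$. The claim follows.

If $D_i(\ell/2)=0$ in all of $n$ slots, then $W_n>e^{\ell/2}$. By \eqref{eq:H} and Markov's inequality, $(1-q)^n\le(T/n)^\alpha e^{-\ell/2}$. Hence, for $\ell\ge2\ell_*$,
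\[
\chi^{p/2}\le(1-q)^{6n}+e^{-pq\theta\ell/8}\le(T/n)^{6\alpha}e^{-3\ell}+e^{-2\ell}.
\]
For $\ell<2\ell_*$ we use $\chi\le1$. Integrating against $e^\ell$ completes the proof.
\end{IEEEproof}

\subsection{The Case $q(0)\ge1/2$}

Here at least half of the slots are active at the floor, and the exponents $p=t$ of Theorem \ref{thm:gm} suffice. Since $D$ is nondecreasing and $1$-Lipschitz,
\[
nR=\sum_{i=1}^nD_i(\ln W_n)\le\sum_{i=1}^nD_i(0)+n\ln^+W_n .
\]
For $n\in\mathcal D_T$ it follows that
\begin{equation}\label{eq:lip}
e^{n\Lambda(1/n)}\le\E[\max\{1,W_n\}]\le2(T/n)^\alpha .
\end{equation}

For $65\le t\le T$, take $\theta=32/t$, $p=t$ and $\ell_*=0$. Let $n$ be the power of two in $(t/128,t/64]$. Lemma \ref{lem:H} applies. As $2\theta\le1/n$, we have $p\Lambda(2\theta)/2\le32\,n\Lambda(1/n)$. By \eqref{eq:lip},
\[
\ln H(32/t,t)\le C\left(1+\ln(T/t)\right).
\]
Now iterate \eqref{eq:rec2} from $t=T$ down to $t=65$, and apply the first bound in \eqref{eq:base} to $A_{64}(1/2)$:
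\[
\ln A_T(32/T)\le\frac CT\sum_{t=65}^T\left(1+\ln\frac Tt\right)+\frac{64}{T}\cdot32\ln(eT^\alpha)\le C .
\]
By \eqref{eq:readout}, this case is complete.

\subsection{The Case $q(0)<1/2$}

Here the right value of $\theta$ is set by the fluctuations of $X=D(0)$. We will choose it so that the H\"older steps lose $O(\ln N)$ in total, for a certain $N$, while the remaining slots gain a multiple of $N$.

Since $\nu_1\ge\Pr\{g\le1\}=\Pr\{X=0\}>1/2$, we have
\begin{equation}\label{eq:atom}
e^R\le2T^\alpha,\qquad \theta R-\ln2\le\Lambda(\theta)\le\theta R .
\end{equation}

\subsubsection{A doubling property}
For $\theta>0$, $\Lambda''(\theta)$ is the variance of $X$ under the law tilted by $e^{-\theta X}$. This law has mass at least $1/2$ at zero, so its variance is at least half of its second moment. Let $v(\theta)=\E[X^2e^{-\theta X}]$. As $1/2\le\E[e^{-\theta X}]\le1$, we get $v/2\le\Lambda''\le2v$. Since $v$ is nonincreasing, $\Lambda''(2\theta)\le4\Lambda''(\theta)$. The identity
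\[
\Lambda(2\theta)-2\Lambda(\theta)=\int_0^\theta\!\!\int_0^\theta\Lambda''(x+y)\,dx\,dy
\]
shows that its left side grows by a factor of at most $16$ when $\theta$ is doubled. Equivalently,
\begin{equation}\label{eq:double}
\Lambda(4\theta)\le18\Lambda(2\theta)-32\Lambda(\theta).
\end{equation}

Let $K\ge2$ be a constant to be chosen below, and assume $T\ge K$. The constants $C$ do not depend on $K$. By \eqref{eq:atom} there is $\theta_0>0$ with $\Lambda(4\theta_0)=K/T$. Put
\[
\eta(\theta)=\Lambda(8\theta),\qquad N=T\eta(\theta_0)\ge2K .
\]
For $\theta\ge\theta_0$ we have $\Lambda(4\theta)>0$, so \eqref{eq:double} gives $\eta(2\theta)\le18\eta(\theta)$. Together with convexity, this yields
\begin{equation}\label{eq:growth}
yN\le T\eta(y\theta_0)\le18y^5N\qquad\text{for }y\ge1 .
\end{equation}
Applying \eqref{eq:double} at $2\theta_0$, we also obtain
\begin{equation}\label{eq:gain}
\Lambda(\theta_0)\le\frac{\Lambda(2\theta_0)}2\le\frac{18K-N}{64T}.
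\end{equation}

\subsubsection{Choice of the exponent}
Suppose that $\theta\ge\theta_0$ and $\eta=\eta(\theta)\le1$. Set
\[
\ell_*=\alpha\ln(T\eta)+73,\qquad p(\theta)=2^{10}e^{73}\ell_*/\eta .
\]
We claim that
\begin{equation}\label{eq:Hbound}
\ln H(\theta,p(\theta))\le C\ell_*\le C\left(\ln N+\ln(\theta/\theta_0)\right).
\end{equation}
The second inequality follows from \eqref{eq:growth}. For the first, let $n$ be the power of two with $2\le n\eta<4$. Since $\eta\ge N/T\ge4/T$, we have $n\in\mathcal D_T$.

The variable $Z=\exp(8\theta\sum_{i=1}^n(R-X_i))$ satisfies $\E[Z]=e^{n\eta}\ge e^2$ and $\E[Z^2]=e^{n\eta(2\theta)}\le e^{72}$. By the Cauchy--Schwarz inequality,
\[
\Pr\{Z\ge2\}\ge\frac{(\E[Z]-2)^2}{\E[Z^2]}\ge e^{-72}.
\]
On the other hand, \eqref{eq:H} and $1/n\le\eta$ give $\Pr\{W_n>e^{\ell_*}\}\le e^{-73}$. With probability at least $e^{-73}$, therefore, both $Z\ge2$ and $W_n\le e^{\ell_*}$ hold. On that event,
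\[
\sum_{i=1}^n\left(D_i(\ell_*)-X_i\right)\ge\sum_{i=1}^n(R-X_i)\ge\frac1{16\theta}.
\]
The left side is always nonnegative, and its mean is at most $n\ell_*q(\ell_*)\le4\ell_*q(\ell_*)/\eta$. Markov's inequality gives $e^{-73}\le64\,\theta\ell_*q(\ell_*)/\eta$, that is, $p(\theta)\,\theta\,q(\ell_*)\ge16$.

Since also $p(\theta)\ge48n$, Lemma \ref{lem:H} applies. We have $\Lambda(2\theta)\le\eta/4$ and $(T/n)^\alpha\le e^{\ell_*}$, so \eqref{eq:Hbound} follows.

\subsubsection{The number of H\"older steps}
As long as $\eta(\theta_i)\le1$, put $p_i=p(\theta_i)$ and $\theta_{i+1}=\theta_ip_i/(p_i-1)$. Let $I\ge0$ be the first index with $\eta(\theta_I)>1$.

Fix an integer $j\ge0$, and consider the indices $i<I$ with $2^j\le\theta_i/\theta_0<2^{j+1}$. By \eqref{eq:growth}, each satisfies
\[
2\le p_i\le\hat p_j:=C\,T\,2^{-j}(\ln N+j)/N .
\]
Each such step increases $\ln\theta_i$ by at least $1/\hat p_j$, so there are at most $2\hat p_j$ of them. Summing over $j$ shows that $I$ is finite and $I\le CT(\ln N)/N$. We now fix $K$, depending only on $\alpha$, so that this bound is at most $T/4$ whenever $N\ge2K$.

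\subsubsection{The last slots}
By \eqref{eq:atom}, $\theta_IR>1/8$. We also have $\theta_IR\le3$. Indeed, if $I\ge1$, then $\theta_I\le2\theta_{I-1}$, so $\eta(\theta_I)\le18$ and $8\theta_IR\le18+\ln2$. If $I=0$, then $4\theta_0R\le K/T+\ln2\le2$.

Let $n_0=\lceil16R\rceil$, so that $\theta_In_0\ge2$. By \eqref{eq:atom}, $n_0\le C\ln T$, and we may assume that this is at most $T/4$. The second bound in \eqref{eq:base} gives $\ln A_{n_0}(\theta_I)\le C\ln T$. With $y=\theta_I/\theta_0$, \eqref{eq:growth} gives $T<18y^5N$, and so $(\ln T)/y\le C\ln N$. Hence
\begin{equation}\label{eq:last}
\frac{\theta_0}{\theta_I}\ln A_{n_0}(\theta_I)\le C\ln N .
\end{equation}

\subsubsection{Completion of the proof}
Put $z_i=\theta_0/\theta_i$, so that $1=z_0>\cdots>z_I>0$. Apply \eqref{eq:rec2} $I$ times, and use \eqref{eq:Hbound} and \eqref{eq:last}:
\[
\ln A_{n_0+I}(\theta_0)\le C\sum_{i<I}(z_i-z_{i+1})\left(\ln N+\ln\frac1{z_i}\right)+C\ln N\le C\ln N .
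\]
Here we used $\sum_{i<I}(z_i-z_{i+1})\ln(1/z_i)\le\int_0^1\ln(1/z)\,dz=1$.

There remain $T-n_0-I$ slots, a number between $T/2$ and $T$. Applying \eqref{eq:rec1} to each of them and using \eqref{eq:gain}, we get
\[
\ln A_T(\theta_0)\le K+C\ln N-\frac N{128}.
\]
The supremum of the right side over $N\ge4$ is finite and depends only on $\alpha$. By \eqref{eq:readout}, the proposition is proved.

\end{document}
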